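# Almost Everywhere Convergence of a Newton Algorithm with Memory and No Trust Region for Generic Coercive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A memory model is an exponentially weighted average of past quadratic models. We ask whether it still needs a trust region when the objective is nonconvex. We use exact Hessians, start from a strictly convex model, and always move to the unconstrained minimizer of the memory model. Let the objective be $C^2$, with compact level sets, nondegenerate stationary points and distinct values at its saddle points. Suppose that the initial model is random, with a bounded, compactly supported density, and that the memory weight is a constant $\mu$. Then, with probability $1-O(1-\mu)$, every model is strictly convex, every step gives sufficient decrease, and the iterates converge to a local minimizer. The order $1-\mu$ is sharp. For the same functions, an affine invariant algorithm that adjusts only the weights converges to a local minimizer from almost every initial model, quadratically if the Hessian is locally Lipschitz. The proofs rest on an exact identity: whatever the objective, an iteration locally multiplies volume in the space of models by $\mu^{n(n+3)/2}$.

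**Keywords** Memory model · Newton's method · Trust region · Saddle points · Global convergence

**Mathematics Subject Classifications (2020)** 65K05 · 90C26 · 90C30

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is of class $C^2$ and need not be convex. We write $g=\nabla f$ and $H=\nabla^2 f$.

Newton's method has two defects on such problems. Its model can be unbounded below, and its iterates are attracted by every nondegenerate saddle point, however strongly the steps are damped. The usual remedies impose a trust region [1], add a regularization term [2], or replace negative eigenvalues by their absolute values [3–5].

Gould, Lucidi, Roma and Toint [6] proposed mixing each local model with the preceding ones. Such memory models were combined with trust regions in [1], and with a nonmonotone trust region test by Yu and Wang [7]. In these works, convergence comes from the line search or the trust region. In [7] the memory weight is also bounded by the radius and by the last step length, so that memory is a small perturbation in the analysis.

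We ask whether memory can itself do the work of the trust region. Minimizing the memory model without constraints gives a known iteration, (4) below. Puiu [8] derived it for positive definite curvature matrices, and it is the online Newton form of the Bayesian learning rule [9, 10]. The convergence theorems that we know for related averaging schemes assume strong convexity [11–13]. For nonconvex functions the averaged Hessian can become indefinite. This has been handled by backtracking, by positive definite approximations of the Hessian, or by a correction term; see Lin, Schmidt and Khan [10].

We show that, for a generic function with compact level sets and a random initial model, a long memory keeps the model convex with high probability and without any safeguard. The mechanism is visible where $f$ is an indefinite quadratic form. There the iterates $x_k$ and the model Hessians $A_k$ satisfy $A_kx_k=\mu^kA_0x_0$. As $A_k$ approaches singularity, $x_k$ is therefore typically expelled from the region, and it collects new curvature elsewhere. A volume identity turns this observation into a global theorem.

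The known almost everywhere results on saddle avoidance [14, 15] use the instability of saddles as fixed points. That approach does not apply here: if indefinite matrices are allowed, a nondegenerate saddle together with its Hessian is an attracting fixed point of (4). We show instead that the iteration rarely reaches the indefinite matrices. Our estimate is a discrete analogue of the arguments that measure preserving flows avoid small sets [16, 17]. The treatment of countably many adaptive choices through preimages of null sets is taken from [15].

Section 2 presents the iteration, the volume identity and the algorithm. Section 3 proves convergence. Section 4 shows that the probability bound is sharp and that the initial matrix cannot be fixed. Section 5 concludes.

## 2 Algorithm

The local model at $x_k$ is the Taylor polynomial

$$m_k(x)=f(x_k)+\langle g(x_k),x-x_k\rangle+\tfrac12\langle x-x_k,H(x_k)(x-x_k)\rangle. \tag{2}$$

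As in [1, 6, 7], the memory model is

$$m_k^M=(1-\mu_k)\,m_k+\mu_k\,m_{k-1}^M,\qquad \mu_k\in[0,1). \tag{3}$$

We start from $m_{-1}^M(x)=f(x_0)+\frac12\langle x-x_0,A_0(x-x_0)\rangle$, where $A_0$ belongs to the cone $\mathcal P$ of symmetric positive definite matrices. Throughout, $h_k=1-\mu_k$ and $h=1-\mu$. Matrix norms are spectral, and $\lambda(A)$ is the smallest eigenvalue of $A$.

Let $A_{k+1}=\nabla^2m_k^M$. If $x_k$ minimizes $m_{k-1}^M$, then $\nabla m_k^M(x_k)=h_kg(x_k)$. As long as $A_{k+1}\succ0$, minimizing $m_k^M$ therefore gives

$$A_{k+1}=\mu_kA_k+h_kH(x_k),\qquad x_{k+1}=x_k+d_k,\qquad d_k=-h_kA_{k+1}^{-1}g(x_k). \tag{4}$$

We call $z=(x,A)\in R^n\times\mathcal P$ a *state*. The step (4) with weight $\mu$ defines a map $\Phi_\mu(x,A)=(x+d,A^+)$ on the open set

$$D_\mu=\{(x,A):\ A\succ0,\ \ \mu A+hH(x)\succ0\}.$$

We give the states the measure

$$d\nu=\det A\;dx\,dA,$$

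where $dA$ is Lebesgue measure on the symmetric matrices. This is Lebesgue measure on the linear and quadratic coefficients $(-Ax,A)$ of the model. It has the same null sets as $dx\,dA$. Put $N=n(n+3)/2$.

**Lemma 1** *Let $0<\mu<1$. For every Borel set $E\subset D_\mu$,*

$$\nu(\Phi_\mu(E))\le\mu^N\nu(E), \tag{5}$$

*with equality if $\Phi_\mu$ is injective on $E$. The map $\Phi_\mu$ is locally injective, and the preimage of a null set is null.*

*Proof* Write $\Phi_\mu=\Psi_2\circ\Psi_1$, where

$$\Psi_1(x,A)=(x,\ \mu A+hH(x)),\qquad \Psi_2(x,B)=(x-hB^{-1}g(x),\ B).$$

The map $\Psi_1$ is a homeomorphism. On $\Psi_1(D_\mu)$ we have $B-hH(x)=\mu A\succ0$. Near any point of this set, the maps $x\mapsto Bx-hg(x)$ are thus strictly monotone on a common ball. Hence $\Phi_\mu$ is locally injective.

For fixed $B$, the first component of $\Psi_2$ is $C^1$ in $x$, with Jacobian $\det(B-hH(x))/\det B$. Suppose that $\Phi_\mu$ is injective on $E$. We change variables first in $x$ for fixed $B$, and then in $B$ for fixed $x$. This gives

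$$\nu(\Phi_\mu(E))=\int_{\Psi_1(E)}\det(B-hH(x))\,dx\,dB=\mu^{n(n+1)/2}\int_E\det(\mu A)\,dx\,dA=\mu^N\nu(E).$$

The remaining assertions follow by partitioning $D_\mu$ into countably many Borel sets on which $\Phi_\mu$ is injective. □

A step from $z=(x,A)$ is *successful* if $z\in D_\mu$ and

$$f(x+d)\le f(x)+\tfrac14\langle g(x),d\rangle. \tag{6}$$

The reduction predicted by the memory model is $-\frac h2\langle g(x),d\rangle$. For $\mu\ge\frac12$, a successful step therefore achieves at least the predicted reduction.

We shall analyze both (4) with prescribed weights and the following adaptive version.

**Algorithm 2.1**

Step 0: Choose $z_0=(x_0,A_0)\in R^n\times\mathcal P$ and set $k:=0$.

Step 1: If $g(x_k)=0$, stop.

Step 2: Let $\mu$ be the largest of $\frac12,\frac14,\frac18,\dots$ not exceeding $\langle g(x_k),A_k^{-1}g(x_k)\rangle^{1/2}$. If the step with this weight is successful, accept it, set $k:=k+1$ and go to Step 1. Otherwise set $j:=1$.

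Step 3: Starting from $z_k$, try $2^j$ consecutive steps with weight $1-2^{-j}$.

Step 4: If one of them is unsuccessful, discard them all, set $j:=j+1$ and go to Step 3. Otherwise accept them all, set $k:=k+2^j$ and go to Step 1.

We refer to Steps 3–4 as the interior cycle. Every accepted iterate is the exact minimizer of the memory model (3). The algorithm uses no constants of the problem, and it commutes with invertible affine changes of variables applied to $f$ and the initial model.

## 3 Global Convergence

A saddle point means a stationary point that is not a local minimizer. We use the following assumptions.

**A1** The function $f$ is $C^2$, and every set $\{x: f(x)\le c\}$ is compact.

**A2** The Hessian is nonsingular at every stationary point, and distinct saddle points have distinct values of $f$.

Assumption **A2** is generic: for any $C^2$ function $f$, it holds for $f+\langle v,\cdot\rangle$ for almost every $v$. Nondegeneracy follows from Sard's theorem. The nondegenerate stationary points lie on countably many $C^1$ branches $y_i(v)$. The difference of the values at two distinct such points has gradient $y_i(v)-y_j(v)\ne0$ in $v$, so it vanishes only on a null set.

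Under **A1**, fix a nonempty level set $\mathcal L=\{f\le c\}$ and a closed ball $\Omega$ containing all points within distance one of $\mathcal L$. Let $L>0$ be any upper bound for $\|g\|$ and $\|H\|$ on $\Omega$, and put

$$S=\{(x,A):x\in\mathcal L,\ 0\prec A\preceq LI\},\qquad S_\delta=\{(x,A)\in S:\lambda(A)>\delta\}.$$

Every compact set of states lies in such an $S$, and countably many such sets cover all states. A successful step from $S$ remains in $S$ and satisfies

$$f(x_k)-f(x_{k+1})\ge\frac{h_k}{4L}\|g(x_k)\|^2. \tag{7}$$

We begin with the steps taken away from singular matrices.

**Lemma 2** *Assume* **A1**. *Let $0<h\le\frac12$ and $\delta\ge3Lh$. Every step with weight $\mu=1-h$ from $S_\delta$ is successful and satisfies $\lambda(A^+)>\delta-2Lh$. Moreover, $\Phi_\mu$ is injective on $S_\delta$.*

*Proof* Since $\|A^+-A\|\le2Lh$, we have $\lambda(A^+)>\delta-2Lh\ge Lh$. Hence $\|d\|\le1$, and the segment from $x$ to $x+d$ lies in $\Omega$. Also

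$$-\langle g(x),d\rangle=\langle d,A^+d\rangle/h\ge L\|d\|^2.$$

Taylor's theorem now gives $f(x+d)\le f(x)+\frac12\langle g(x),d\rangle$, which implies (6).

If $(x,A)$ and $(\tilde x,\tilde A)$ have the same image, then $A^+(x-\tilde x)=h(g(x)-g(\tilde x))$. The right side has norm at most $Lh\|x-\tilde x\|$, while $\lambda(A^+)>Lh$. Thus $x=\tilde x$, and then $A=\tilde A$. □

The next lemma shows that nearly singular models are rare.

**Lemma 3** *Assume* **A1**. *Fix $h_0,\dots,h_{K-1}\in(0,\frac12]$ with sum $t$, and let $\delta\ge3L\max_kh_k$. The states $z_0,\dots,z_K$ all exist and lie in $S_\delta$, except for a set of $z_0\in S$ of measure at most*

$$C_0\,(1+2te^{2Nt})\,\delta, \tag{8}$$

*where $C_0$ depends only on $S$.*

*Proof* There is a constant $C_1$ such that, for $0\le a<b$,

$$\nu\{(x,A)\in S:\ a<\lambda(A)\le b\}\le C_1\,b\,(b-a). \tag{9}$$

Indeed, $\det A\le bL^{n-1}$ on this set. Since $\lambda(A+sI)=\lambda(A)+s$ and $S$ is bounded, integration along lines parallel to $I$ shows that its Lebesgue measure is $O(b-a)$.

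Let $E_k$ be the set of $z_0\in S$ for which $z_k$ is the first state outside $S_\delta$. By (9) with $a=0$ and $b=\min\{\delta,L\}$, we have $\nu(E_0)\le C_1L\delta$.

For $k\ge1$, Lemma 2 shows that $z_0\mapsto z_k$ is injective on $E_k$. Its image lies in the part of $S$ where $\delta-2Lh_{k-1}<\lambda(A)\le\delta$. Since $\mu_i\ge e^{-2h_i}$, Lemma 1 and (9) give

$$e^{-2Nt}\nu(E_k)\le(\mu_0\cdots\mu_{k-1})^N\nu(E_k)\le 2C_1L\,\delta\,h_{k-1}.$$

Summing over $k\le K$ proves (8) with $C_0=C_1L$. □

Near a nondegenerate minimizer, every weight gives a successful step.

**Lemma 4** *Assume* **A1**, *and let $g(x^*)=0$ and $H(x^*)\succ0$. There is an open neighborhood $V(x^*)$ of $x^*$ such that every step from a state in $V(x^*)\times\mathcal P$, with any weight in $[0,1)$, is successful and stays in this set. If also $\sum h_k=\infty$, then $x_k\to x^*$ and $A_k\to H(x^*)$, and the errors $e_k=x_k-x^*$ satisfy*

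$$e_{k+1}=\mu_ke_k+o(\|e_k\|). \tag{10}$$

*If in addition $H$ is Lipschitz near $x^*$, then $\|e_{k+1}\|=O(\mu_k\|e_k\|+\|e_k\|^2)$.*

*Proof* Choose $\sigma>0$ and an open ball $U$ about $x^*$ such that

$$\sigma I\preceq H(y)\preceq\tfrac32H(x)\qquad\text{for all }x,y\in U.$$

Put $V(x^*)=\{x\in U:f(x)<f(x^*)+\varepsilon\}$. By strong convexity we can take $\varepsilon>0$ so small that $U$ contains the closed ball of radius $\|g(x)\|/\sigma$ about each $x\in V(x^*)$.

For such $x$ we have $A^+\succeq hH(x)\succeq h\sigma I$. Therefore $\|d\|\le\|g(x)\|/\sigma$, so that $x+d\in U$, and $-\langle g(x),d\rangle\ge\langle d,H(x)d\rangle$. It follows that

$$f(x+d)\le f(x)+\langle g(x),d\rangle+\tfrac34\langle d,H(x)d\rangle\le f(x)+\tfrac14\langle g(x),d\rangle.$$

The step is thus successful, and $x+d\in V(x^*)$.

If $\sum h_k=\infty$, then (7), for a set $S$ containing the starting state, gives $\liminf\|g(x_k)\|=0$. Strong convexity on $U$ and monotonicity of $f(x_k)$ imply $x_k\to x^*$. The averaging recursion in (4) then gives $A_k\to H(x^*)$. Both error estimates follow from

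$$A_{k+1}e_{k+1}=\mu_kA_ke_k+h_k\big(H(x_k)e_k-g(x_k)\big).\qquad\square$$

Under **A1** and **A2**, the set $\mathcal L$ contains finitely many stationary points. Let $V$ be the union of the sets $V(x^*)$ over the local minimizers in $\mathcal L$. A run whose models remain convex cannot linger near a saddle point, and this yields a bound that is uniform over all initial states in $S$.

**Lemma 5** *Assume* **A1** *and* **A2**. *There is $T>0$, depending only on $f$ and $S$, such that any $K$ consecutive successful steps from $S$ with $\sum_{k<K}h_k\ge T$ end at a point $x_K\in V$.*

*Proof* Let $y_1,\dots,y_q$ be the saddle points in $\mathcal L$, where possibly $q=0$. By **A2**, there are $\sigma,\theta>0$, unit vectors $u_i$ and open neighborhoods $U_i$ of $y_i$ such that

$$\langle u_i,H(x)u_i\rangle\le-\sigma\quad(x\in U_i),\qquad |f(x)-f(y)|>\theta\quad(x\in U_i,\ y\in U_j,\ i\ne j).$$

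By compactness, $\|g\|\ge\gamma>0$ on $\mathcal L\setminus(V\cup U_1\cup\dots\cup U_q)$. Put

$$\varepsilon=\frac{\sigma}{4(L+\sigma)},\qquad W=\log\frac1\varepsilon,$$

and decrease $\theta$ so that $4L\theta/\gamma^2\le\varepsilon$.

Suppose that $x_K\notin V$. By Lemma 4, no earlier iterate lies in $V$. We claim that $f(x_a)-f(x_b)>\theta$ for each block of indices $a\le k<b$ with $b\le K$ and $\sum_{k=a}^{b-1} h_k\ge W$.

Otherwise the block visits at most one of the sets $U_i$. By (7), the sum of the $h_k$ over its iterates outside these sets is at most $\varepsilon<W$. Hence it visits exactly one, say $U_i$. From (4),

$$A_b=wA_a+\sum_{k=a}^{b-1}w_kH(x_k)$$

is a convex combination with $w=\prod_{k=a}^{b-1}\mu_k\le e^{-W}=\varepsilon$ and $w_k\le h_k$. The iterates in $U_i$ thus carry weight at least $1-2\varepsilon$, and

$$\langle u_i,A_bu_i\rangle\le2\varepsilon L-(1-2\varepsilon)\sigma=-\sigma/2.$$

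This contradicts $A_b\succ0$ and proves the claim.

Take an integer $M>(c-\min f)/\theta$ and set $T=M(W+1)$. Since $h_k\le1$, the run contains $M$ disjoint blocks of this kind. Then $f$ decreases by more than $c-\min f$, which is impossible. □

We can now treat the iteration (4) with no acceptance test at all.

**Theorem 1** *Assume* **A1** *and* **A2**, *and let $T$ be as in Lemma 5. There is a constant $C$, depending only on $f$ and $S$, with the following property. Fix $h_0,\dots,h_{K-1}\in(0,\frac12]$ with $T\le\sum_{k<K}h_k\le T+1$, and let $\delta\ge3L\max_{k<K}h_k$. Let the later weights be chosen by any rule with $\sum h_k=\infty$.*

*Then, for all $z_0\in S$ outside a set of measure at most $C\delta$, every step of (4) is successful, $A_k\succeq\delta I$ for all $k$, and $x_k$ converges to a local minimizer at the rate (10).*

*Proof* By Lemmas 2 and 3, outside a set of the stated measure the first $K$ steps are successful and $z_0,\dots,z_K\in S_\delta$. Lemma 5 gives $x_K\in V$. Lemma 4 then gives success of all later steps, convergence and (10).

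Choose $\sigma_*>0$ with $H\succeq\sigma_*I$ on $V$. If $\delta\le\sigma_*$, then (4) preserves $A_k\succeq\delta I$ for $k\ge K$. If $\delta>\sigma_*$, there is nothing to prove once $C\ge\nu(S)/\sigma_*$. □

**Corollary 1** *Assume* **A1** *and* **A2**, *and let $\Delta>0$. Let $z_0$ be random, with a bounded density of compact support in $R^n\times\mathcal P$. There is $C'$, depending on $f$, $\Delta$ and the density, such that for every constant weight $\mu\in[\frac12,1)$ the following hold with probability at least $1-C'(1-\mu)$:*

(i) *every memory model is strictly convex, and $\|d_k\|\le\Delta$;*

(ii) *every step satisfies (6) and achieves at least the predicted reduction;*

(iii) *the iterates converge to a local minimizer, with $e_{k+1}=\mu e_k+o(\|e_k\|)$.*

*Proof* Choose $S$ containing the support. The law of $z_0$ is bounded by a multiple of $\nu$. Apply Theorem 1 with $\delta=Lh\max\{3,1/\Delta\}$, and note that $\|d_k\|\le hL/\delta\le\Delta$. □

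On this event, a trust region of radius $\Delta$ would never change a step, and neither the monotone nor the nonmonotone ratio test of [7] would reject a nonzero step. In the limit of long memory, the exceptional set becomes null.

**Corollary 2** *Assume* **A1** *and* **A2**. *For almost every initial state, the system*

$$\dot x=-A^{-1}g(x),\qquad \dot A=H(x)-A \tag{11}$$

*has a solution on $[0,\infty)$ with $A(t)\succ0$ and with $x(t)$ converging to a local minimizer.*

*Proof* Fix $S$ and $\delta>0$, and apply Theorem 1 with constant $h=2^{-j}$ for all large $j$. By Fatou's lemma, outside a set of measure at most $C\delta$ its conclusion holds for infinitely many $j$.

For these $j$, the polygons through the points $(kh,z_k)$ are uniformly Lipschitz and take values in $\mathcal L\times\{\delta I\preceq A\preceq LI\}$. A subsequence converges locally uniformly to a solution of (11). By Lemmas 4 and 5, we may choose it so that $x(t)$ lies in the closure of a single $V(x^*)$ for $t>T$. There $H$ is uniformly positive definite, and $\frac d{dt}f(x(t))\le-\|g(x(t))\|^2/L$ gives $x(t)\to x^*$. Finally, let $\delta\to0$. □

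We turn to the adaptive algorithm. Its first guarantee does not need **A2**.

**Theorem 2** *Assume* **A1**. *For almost every initial state, Algorithm 2.1 has the following properties.*

(i) *Every interior cycle is finite. If the algorithm does not stop, then $\liminf\|g(x_k)\|=0$. If it stops at, or converges to, a point $x^*$, then $g(x^*)=0$ and $H(x^*)\succeq0$.*

(ii) *If* **A2** *holds, then the iterates converge to a local minimizer and the interior cycle is entered only finitely often. The convergence is Q-superlinear, and it is Q-quadratic if $H$ is locally Lipschitz.*

*Proof* Fix $S$. Apply Lemmas 2 and 3 with $K=2^j$, $h_k=2^{-j}$ and $\delta=3L2^{-j}$. The $j$th trial of the interior cycle fails only on a subset of $S$ of measure $O(2^{-j})$. Hence the set $Z_1$ of all states from which every trial fails is null.

The set $Z_2$ of states with $g(x)=0$ and $H(x)\ne0$ is also null, because such points $x$ lie in countably many $C^1$ hypersurfaces.

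The weights of the algorithm belong to a fixed countable subset of $(0,1)$. Each accepted state is therefore the image of $z_0$ under one of countably many finite compositions of maps $\Phi_\mu$. By Lemma 1, the preimage of $Z_1\cup Z_2$ under each composition is null. For almost every $z_0$, the algorithm thus never visits $Z_1\cup Z_2$.

For such $z_0$, all interior cycles are finite, and a stop can occur only where $g=0$ and $H=0$. If there is no stop, each return to Step 1 adds at least $\frac12$ to $\sum h_k$. This sum diverges, so (7) gives $\liminf\|g(x_k)\|=0$. If $x_k\to x^*$, then $g(x^*)=0$ and $H(x^*)=\lim A_k\succeq0$. This proves (i).

Under **A2** a stop is impossible. By Lemma 5 the iterates enter $V$. By Lemma 4 they converge to a local minimizer $x^*$, and Step 2 always succeeds from then on. Since $A_k\to H(x^*)\succ0$, its weights satisfy $\mu_k=O(\|e_k\|)$. The rates follow from Lemma 4. □

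## 4 Sharpness of the Results

We first show that every strict saddle point causes failures of order $1-\mu$.

**Theorem 3** *Let $f$ be $C^2$, and let $\bar x$ be a stationary point at which $\bar H=H(\bar x)$ has a negative eigenvalue. Let $\mathcal O\subset R^n\times\mathcal P$ be an open set containing a state $(\bar x,\bar A)$. There is $c_0>0$ such that, for every constant weight $\mu$ close enough to $1$, the initial states in $\mathcal O$ from which (4) produces a model that is unbounded below have measure at least $c_0(1-\mu)$.*

Thus the failure probability in Corollary 1 has exact order $1-\mu$ whenever the density is bounded away from zero near such a state.

*Proof* We construct a set of measure of order $h^2$ from which the next step fails, and follow it backward for a number of steps of order $1/h$.

Take $\bar x=0$. Let $s_*\in(0,1)$ be the first $s$ at which $(1-s)\bar A+s\bar H$ is singular. Call this matrix $A_*$, and let $u$ be a unit vector in its kernel. After adding a small positive multiple of $I-uu^T$ to $\bar A$, we may assume that the kernel is one-dimensional. Since $A_*u=0$, both of the numbers

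$$\sigma=-\tfrac12\langle u,\bar Hu\rangle,\qquad\kappa=\tfrac12(1-s_*)\lambda(\bar A)$$

are positive.

We have $A_*-s_*\bar H=(1-s_*)\bar A$. By continuity, choose $0<\varepsilon<\min\{s_*,1-s_*,\kappa/8\}$ such that the following hold whenever $B,G$ are symmetric and $\|y\|$, $\|B-A_*\|$, $\|G-\bar H\|$ and $|s-s_*|$ are at most $\varepsilon$:

(a) $B-sG\succeq\kappa I$ and $\big(y,(B-sG)/(1-s)\big)\in\mathcal O$;

(b) a unit eigenvector $v$ of $B$ for $\lambda(B)$ satisfies $\langle v,Gv\rangle\le-\sigma$, and the other eigenvalues of $B$ exceed a fixed positive number.

Choose $0<r\le\varepsilon$ such that $\|H(y)-\bar H\|\le\varepsilon$ for $\|y\|\le r$. Then choose $0<r'\le r/4$ such that $\|g(y)\|\le\kappa r/4$ for $\|y\|\le r'$. Put

$$F=\{(y,B):\ \|y\|\le r',\ \ \|B-A_*\|\le\varepsilon,\ \ \sigma h/2\le\lambda(B)\le\sigma h\}.$$

On $F$, (b) gives $\langle v,(\mu B+hH(y))v\rangle\le\mu\sigma h-\sigma h<0$, so the next model is unbounded below. It also shows that $\det B$ is at least a constant multiple of $h$. Integration along lines parallel to $I$ gives $\nu(F)\ge c_1h^2$ for small $h$, with $c_1>0$.

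Fix $(y_0,B_0)\in F$ and define $R(y)=g(y)+H(y)(y_0-y)$. For $\|y\|\le r$,

$$\|R(y)\|\le\|g(y_0)\|+2\varepsilon\|y-y_0\|\le\tfrac34\kappa r. \tag{12}$$

Let $w_i=h\mu^{i-1}$ and $s_j=w_1+\dots+w_j=1-\mu^j$. As long as $s_j\le\bar s:=s_*+\varepsilon$, we construct points $y_j$ with $\|y_j\|\le r$ such that

$$M_j(y_j-y_0)=\sum_{i=1}^jw_iR(y_i),\qquad\text{where }M_j=B_0-\sum_{i=1}^jw_iH(y_i). \tag{13}$$

For any $y_1,\dots,y_j$ in this ball, $M_j=B_0-s_jG$ with $\|G-\bar H\|\le\varepsilon$. By (a),

$$M_j=\Big(1-\frac{s_j}{\bar s}\Big)B_0+\frac{s_j}{\bar s}(B_0-\bar sG)\succeq\kappa s_jI.$$

With $y_1,\dots,y_{j-1}$ fixed, this bound and (12) show that the continuous map

$$y_j\mapsto y_0+M_j^{-1}\sum_{i=1}^jw_iR(y_i)$$

sends the ball into itself. Brouwer's theorem supplies a solution of (13).

Set $B_j=\mu^{-j}M_j\succ0$. The definition of $M_j$ and the difference of two consecutive equations (13) give

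$$B_{j-1}=\mu B_j+hH(y_j),\qquad B_{j-1}(y_j-y_{j-1})=hg(y_j).$$

That is, $\Phi_\mu(y_j,B_j)=(y_{j-1},B_{j-1})$. By (a), $(y_j,B_j)\in\mathcal O$ whenever $|s_j-s_*|\le\varepsilon$. The increments of $s_j$ are at most $h$, so for $h\le\varepsilon$ there are at least $\varepsilon/h$ such indices.

For each of them, let $E_j$ be the set of states in $\mathcal O$ at which $\Phi_\mu^j$ is defined and takes its value in $F$. We have shown that $\Phi_\mu^j(E_j)=F$. Lemma 1 gives $\nu(E_j)\ge\nu(F)$. The sets $E_j$ are disjoint, because $F\cap D_\mu=\emptyset$. Their union has measure at least $c_1\varepsilon h$. □

For gradient descent, a random starting point suffices to avoid strict saddles [14]. Here the initial matrix must be generic as well.

**Example 1** Let $n\ge2$, and let $f(x)=-\|x\|$ on the shell $1\le\|x\|\le6$. The shell contains no stationary point, so $f$ can be extended to a smooth function satisfying **A1** and **A2**. Take $A_0=I$, any $x_0=r_0u$ with $\|u\|=1$ and $1<r_0<2$, and any weights in $(0,1)$.

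Put $\pi_k=\mu_0\cdots\mu_{k-1}$, with $\pi_0=1$, and $w_k=\pi_{k+1}^{-1}-\pi_k^{-1}$. In the shell, $g(ru)=-u$ and $H(ru)=-(I-uu^T)/r$. While the models are strictly convex, induction in (4) gives

$$x_k=r_ku,\qquad A_k=\pi_k\big(uu^T+\beta_k(I-uu^T)\big),$$

where $\beta_0=1$ and

$$r_{k+1}=r_k+w_k,\qquad \beta_{k+1}=\beta_k-\frac{w_k}{r_k}\le1-\log\frac{r_{k+1}}{r_0}.$$

Indeed, $\beta_{k+1}>0$ forces $r_{k+1}<er_0<6$, so the iterates remain in the shell.

It follows that $\pi_k^{-1}=1+r_k-r_0<5$, and hence $\sum_{i<k}h_i<\log5$. Whatever the weights, either strict convexity is lost or the iterates converge to a point where $\|g\|=1$. This happens for an open set of starting points. A linear change of variables gives the same example for any other fixed $A_0$.

## 5 Conclusion

With exact Hessians and a generic initial model, memory can replace the trust region for functions satisfying **A1** and **A2**. A constant weight $\mu$ fails with probability $O(1-\mu)$, and this order is sharp. Adjusting only the weights gives convergence to a local minimizer from almost every initial model, at Newton's local rate.

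Our constant $C$ contains the factor $e^{2N(T+1)}$, so these results do not improve the worst-case complexity bounds of trust region or regularization methods. We also report no numerical tests. Two questions remain open: whether the distinct saddle values in **A2** are needed, and whether some rule for the weights has polynomial complexity.

## References

1. Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust-Region Methods. SIAM, Philadelphia (2000)
2. Nesterov, Y., Polyak, B.T.: Cubic regularization of Newton method and its global performance. Math. Program. **108**, 177–205 (2006)
3. Paternain, S., Mokhtari, A., Ribeiro, A.: A Newton-based method for nonconvex optimization with fast evasion of saddle points. SIAM J. Optim. **29**, 343–368 (2019)
4. Truong, T.T., et al.: A fast and simple modification of Newton's method helping to avoid saddle points. arXiv:2006.01512 (2020)
5. Regularized saddle-free Newton: a globally convergent and efficient non-convex Newton method. arXiv:2612.15946 (2026)
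6. Gould, N.I.M., Lucidi, S., Roma, M., Toint, P.L.: A line search algorithm with memory for unconstrained optimization. In: High Performance Algorithms and Software in Nonlinear Optimization, pp. 207–223. Kluwer (1998)
7. Yu, Z., Wang, A.: Global convergence of a nonmonotone trust region algorithm with memory for unconstrained optimization. J. Math. Model. Algor. **10**, 109–118 (2011)
8. Puiu, C.O.: Rethinking exponential averaging of the Fisher. arXiv:2204.04718 (2022)
9. Khan, M.E., Rue, H.: The Bayesian learning rule. J. Mach. Learn. Res. **24**(281) (2023)
10. Lin, W., Schmidt, M., Khan, M.E.: Handling the positive-definite constraint in the Bayesian learning rule. In: Proceedings of ICML (2020). arXiv:2002.10060
11. Gürbüzbalaban, M., Ozdaglar, A., Parrilo, P.: A globally convergent incremental Newton method. Math. Program. **151**, 283–313 (2015)
12. Na, S., Dereziński, M., Mahoney, M.W.: Hessian averaging in stochastic Newton methods achieves superlinear convergence. arXiv:2204.09266 (2022)
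13. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109 (2026)
14. Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. **176**, 311–337 (2019)
15. Muşat, A.-A., Boumal, N.: Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (2025)
16. Saari, D.G.: Improbability of collisions in Newtonian gravitational systems. Trans. Amer. Math. Soc. **162**, 267–271 (1971)
17. Aizenman, M.: A sufficient condition for the avoidance of sets by measure preserving flows in $R^n$. Duke Math. J. **45**, 809–813 (1978)
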